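# On Necessary and Sufficient Calmness Criteria for Definable Functions and Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Ioffe and Outrata proved that a lower semicontinuous function on $\mathbb R^n$ has a local error bound if zero does not belong to its outer subdifferential. This condition is not necessary, even for Lipschitz semi-algebraic functions. We replace it by a weaker one, stated in terms of subgradients and projections onto the solution set. The new condition is still sufficient for all lower semicontinuous functions. For those definable in an o-minimal structure it is also necessary, at every solution and with the exact constant. It has two forms: a lower bound for a weighted length of subgradients, and a lower bound for certain limiting Lagrange multipliers. In polynomially bounded structures there are only finitely many such multipliers. We deduce an exact coderivative criterion for calmness/subregularity of multifunctions with closed definable graphs, and exact tests for nonlinear error bounds and metric qualification conditions with definable data.

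**Keywords** Error bounds · Calmness · Metric subregularity · Outer subdifferential · O-minimal structures

**Mathematics Subject Classifications** 49J52 · 49J53 · 03C64 · 90C31

## 1 Introduction

Metric regularity of a closed-graph mapping between Euclidean spaces is characterized by its coderivative. For the weaker property of subregularity, and for the error bounds behind it, the usual dual conditions are only sufficient. Let $f$ be lower semicontinuous near $\bar x\in\mathbb R^n$ and $f(\bar x)=0$. Set

$$S=[f\le 0],\qquad \rho(x)=d(x,S),\qquad \operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{\rho(x)} .$$

Then $f$ has a local error bound at $\bar x$ precisely when $\operatorname{Er}f(\bar x)>0$. The central assertion of Ioffe and Outrata [11, Theorem 2.1] is the estimate

$$\operatorname{Er}f(\bar x)\ \ge\ d(0,\partial^>f(\bar x)), \tag{1.1}$$

where $\partial^>f(\bar x)$ is the outer subdifferential. They showed that equality holds for a class containing the convex functions. They also obtained a coderivative condition for subregularity which is necessary for mappings with convex graphs [11, Theorem 2.8].

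Later work has followed three lines. First, equality in (1.1) was established for lower-$C^1$ functions by Li, Meng and Yang [16]. It can fail for Lipschitz functions that are both semi-algebraic and Clarke regular; see the examples of Josz and Ouyang [12, Section A.4].

Second, the sufficient condition was weakened by ignoring points where $f(x)/\|x-\bar x\|$ is not small; see Gfrerer [9] and Kruger [13, Corollaries 2.3, 2.4]. These tests are not necessary either. Characterizations valid for all lower semicontinuous functions do exist [4, 8, 13]. However, they either use nonlocal slopes, which compare values of $f$ at different points, or confine the test to points where the error bound is violated.

Third, there is a precise theory for semi-algebraic functions at *isolated* minimizers. It was developed by Drusvyatskiy and Ioffe [7] and, with the help of tangency varieties, by Pham [18]. Exact constants for semiconvex subanalytic functions were recently found in [10]. Pham [18, Remark 4.3] points to the non-isolated case as a subject for further work.

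Our aim is to close the gap in (1.1) for every lower semicontinuous definable function, with no assumption on the solution set. The criterion we propose is implied by that of [11] for all lower semicontinuous functions. Values of $f$ do not appear in it, except through $S$ and the requirement $f(x)\to0$. It does involve projections onto $S$, and Proposition 2.6 shows why some information of this kind is needed. To our knowledge, no subdifferential criterion of this type was known to be exact for all semi-algebraic functions at non-isolated solutions.

Section 2 contains the criterion, examples showing its sharpness, and the version for multifunctions. In Section 3 the same argument is applied to nonlinear error bounds and to metric qualification conditions of [11].

Several ideas are borrowed. Differentiating along a definable curve is the method of [7, 18]. Lagrange multipliers were used to find limits of quotients of polynomials in two variables in [5]. The weight in (1.2) below is the one in Kuo's ratio test for stratifications [14]. Our finiteness statement is modelled on the finiteness of asymptotic critical values in [15].

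All norms are Euclidean, and $\inf\emptyset=\min\emptyset=\infty$. We write $\partial_F$, $\partial$ and $\partial_C$ for the Fréchet, limiting and Clarke subdifferentials, and $D^*F(x|y)$ for the limiting coderivative [19]. The symbol $x_k\to_f\bar x$ means that $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$. The set $\partial^>f(\bar x)$ consists of the limits of $x_k^*\in\partial f(x_k)$ with $x_k\to_f\bar x$ and $f(x_k)>0$.

The word *definable* refers to a fixed o-minimal structure on the real field [6]. The structure is *polynomially bounded* if each definable function of one variable is $O(t^N)$ at infinity for some $N$. The semi-algebraic sets and the globally subanalytic sets form such structures. We use definable choice, the monotonicity theorem and $C^1$ cell decomposition [6].

We also need the projection formula [1, Proposition 4 and Lemma 8]. If $f$ is lower semicontinuous and definable, then $\operatorname{dom}f$ is a finite disjoint union of definable $C^1$ manifolds $M$ with the following property: $f|_M$ is $C^1$, and every limiting or Clarke subgradient of $f$ at $x\in M$ projects onto the tangent space of $M$ as the gradient of $f|_M$.

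Let us say that a set-valued mapping $D$, with $\operatorname{dom}D\subset\operatorname{dom}f$, *obeys the chain rule for $f$* if $f$ and $D$ are definable and

$$\frac{d}{dt}f(x(t))=\langle x^*(t),\dot x(t)\rangle\quad\text{for all but finitely many }t$$

along every definable curve $(x(t),x^*(t))$ in the graph of $D$ (compare the conservative fields of [2]). A definable curve passes from one manifold $M$ to another only finitely often. Hence $\partial f$ and $\partial_Cf$ obey the chain rule for every lower semicontinuous definable $f$.

We now introduce the new objects. For $x\notin S$ near $\bar x$ put

$$V(x)=\partial_C\rho(x)=\operatorname{conv}\Big\{\frac{x-p}{\rho(x)}:\ p\in\operatorname{Proj}_S(x)\Big\}$$

(see [19, Example 8.53]). The *weighted length* of a vector $x^*$ at $x$ is

$$|x^*|_x=\min_{\lambda\ge0,\ v\in V(x)}\Big\{\lambda+\frac{\|x-\bar x\|}{\rho(x)}\,\|x^*-\lambda v\|\Big\}. \tag{1.2}$$

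Since $\rho(x)\le\|x-\bar x\|$ and $\|v\|\le1$, we have $|x^*|_x\ge\|x^*\|$. Equality holds near $\bar x$ if $\bar x$ is isolated in $S$. In general, the part of $x^*$ that does not point straight away from $S$ is magnified.

A *tangency* is a triple $(x,\lambda,\mu)$ with $0<f(x)<\infty$, $\lambda\ge0$ and $\mu\ge0$ such that

$$\lambda v-\mu(x-\bar x)\in\partial f(x)\quad\text{for some }v\in V(x). \tag{1.3}$$

This is the Lagrange condition for minimizing $f$ subject to a lower bound on $\rho$ and an upper bound on the distance to $\bar x$. The set of *outer multipliers* is

$$\Lambda f(\bar x)=\Big\{\lim_{k\to\infty}\lambda_k\in\mathbb R:\ (x_k,\lambda_k,\mu_k)\text{ are tangencies},\ x_k\to_f\bar x,\ \frac{\mu_k\|x_k-\bar x\|^2}{\rho(x_k)}\to0\Big\}.$$

It is a closed subset of $[0,\infty)$.

## 2 An Exact Calmness Criterion

The main result of the paper is the following.

**Theorem 2.1** *Let $f[\mathbb R^n\to\overline{\mathbb R}]$ be lower semicontinuous near $\bar x$, with $f(\bar x)=0$. For $\bar\gamma>0$ consider the properties:*

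(a) *for each $\gamma\in(0,\bar\gamma)$, the inequality $d(x,S)\le\gamma^{-1}f^+(x)$ holds near $\bar x$;*

(b) *$\lambda\ge\bar\gamma$ for all $\lambda\in\Lambda f(\bar x)$;*

(c) *for each $\gamma<\bar\gamma$ there is a $\delta>0$ such that $|x^*|_x\ge\gamma$ whenever $x^*\in\partial f(x)$, $\|x-\bar x\|<\delta$ and $0<f(x)<\delta$;*

(d) *$\|x^*\|\ge\bar\gamma$ for all $x^*\in\partial^>f(\bar x)$;*

(e) *for each $\gamma<\bar\gamma$ there is a $\delta>0$ such that $\lambda\ge\gamma$ for every tangency $(x,\lambda,\mu)$ with $\|x-\bar x\|<\delta$ and $f(x)<\delta$.*

*Then the following statements hold.*

(1) *(d)⇒(c)⇒(b)⇒(a) and (e)⇒(b). Moreover, $\operatorname{Er}f(\bar x)\in\Lambda f(\bar x)$ whenever $\operatorname{Er}f(\bar x)$ is finite.*

(2) *If $f$ is definable, then (a), (b), (c) and (e) are equivalent. Thus*

$$\operatorname{Er}f(\bar x)=\min\Lambda f(\bar x)=\liminf_{x\to_f\bar x,\ f(x)>0}\ \inf_{x^*\in\partial f(x)}|x^*|_x , \tag{2.1}$$

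*and $f$ has a local error bound at $\bar x$ if and only if $0\notin\Lambda f(\bar x)$.*

(3) *If $f$ is definable in a polynomially bounded structure, then $\Lambda f(\bar x)$ is finite.*

The implication (d)⇒(a) is (1.1). Whenever it can be reversed, for instance for lower-$C^1$ functions, part (1) shows that (b) and (c) are necessary too.

The proof rests on two propositions. With Section 3 in mind, we state them for a pair of functions $f,g$ satisfying the following hypothesis.

**(H)** In a neighborhood of $\bar x$, the function $f$ is nonnegative and lower semicontinuous, and $g$ is nonnegative, continuous, and locally Lipschitz on $[g>0]$. Moreover, $g(\bar x)=0$.

We write $\tau=\liminf_{x\to\bar x,\ g(x)>0}f(x)/g(x)$. In the proofs of Propositions 2.2, 2.3 and Theorem 2.1 we take $\bar x=0$.

**Proposition 2.2** *Assume (H) and $\tau<\infty$. Then there are $x_k\to\bar x$ with $g(x_k)>0$, vectors $v_k\in\partial_Cg(x_k)$ and numbers $\lambda_k,\mu_k>0$ such that $\lambda_kv_k-\mu_k(x_k-\bar x)\in\partial f(x_k)$ and*

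$$\lambda_k\to\tau,\qquad \frac{f(x_k)}{g(x_k)}\to\tau,\qquad \frac{\mu_k\|x_k-\bar x\|^2}{g(x_k)}\to0 .$$

*Proof* Fix $\varepsilon>0$. Choose an open ball $B$ around zero, of radius $\delta<\varepsilon$, on which (H) holds and $f\ge(\tau-\varepsilon)g$. Choose $u$ with $\|u\|<\delta/2$, $g(u)>0$ and $f(u)\le(\tau+\varepsilon)g(u)$. On the open set $U=B\cap[g>0]$ consider the lower semicontinuous function

$$\Phi(z)=\frac{f(z)+\varepsilon g(u)}{g(z)}+\varepsilon\frac{\|z\|^2}{\|u\|^2}.$$

We have $\Phi(u)\le\tau+3\varepsilon$. Therefore $\Phi(z)\le\Phi(u)$ implies

$$\frac{g(u)}{g(z)}+\frac{\|z\|^2}{\|u\|^2}\le4. \tag{2.2}$$

This confines $z$ to a compact subset of $U$. So $\Phi$ attains its minimum $m$ over $U$ at some point $x$, and $x$ satisfies (2.2).

Put $w(z)=m-\varepsilon\|z\|^2/\|u\|^2$. Then $f-gw\ge-\varepsilon g(u)$ on $U$, with equality at $x$. The function $gw$ is Lipschitz near $x$. By Fermat's rule and the sum rule [19, Theorem 10.1, Exercise 10.10], the set $\partial f(x)$ meets $-\partial(-gw)(x)$. By the product rule [3, Proposition 2.3.13],

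$$-\partial(-gw)(x)\subset\partial_C(gw)(x)\subset w(x)\,\partial_Cg(x)+g(x)\nabla w(x).$$

Thus $\lambda v-\mu x\in\partial f(x)$ for some $v\in\partial_Cg(x)$, where

$$\lambda=w(x)=\frac{f(x)+\varepsilon g(u)}{g(x)}>0,\qquad \mu=\frac{2\varepsilon g(x)}{\|u\|^2}>0 .$$

Finally, $\tau-\varepsilon\le f(x)/g(x)\le\lambda\le m\le\tau+3\varepsilon$, and (2.2) gives $\mu\|x\|^2/g(x)\le8\varepsilon$. It remains to take $\varepsilon=1/k$. □

The next proposition goes in the opposite direction: for definable data the multipliers control the quotient $f/g$.

**Proposition 2.3** *Assume (H), let $g$ be definable, and let $D$ obey the chain rule for $f$. Suppose that $x_k\to\bar x$, $f(x_k)\to0$, $g(x_k)>0$, $x_k^*\in D(x_k)$, $v_k\in\partial_Cg(x_k)$ and $\lambda_k\to\lambda\in\mathbb R$.*

(i) *If $x_k^*=\lambda_kv_k-\mu_k(x_k-\bar x)$ with $\mu_k\ge0$, then $\limsup f(x_k)/g(x_k)\le\lambda$.*

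(ii) *If $g\le\|\cdot-\bar x\|$ and $\|x_k-\bar x\|\,\|x_k^*-\lambda_kv_k\|/g(x_k)\to\sigma<\infty$, then*

$$\limsup\Big|\frac{f(x_k)}{g(x_k)}-\lambda\Big|\le\sigma .$$

*Proof* Suppose the conclusion fails. Then, for some $\varepsilon>0$, infinitely many $x_k$ satisfy

$$\frac{f(x)}{g(x)}\ge\lambda+\varepsilon\ \text{ in case (i)},\qquad \Big|\frac{f(x)}{g(x)}-\lambda\Big|\ge\sigma+\varepsilon\ \text{ in case (ii)}. \tag{2.3}$$

By definable choice there are definable functions $x,x^*,v,\ell$ of $t\in(0,t_0)$ which satisfy (2.3) and

$$\|x\|<t,\quad f(x)<t,\quad g(x)>0,\quad x^*\in D(x),\quad v\in\partial_Cg(x),\quad |\ell-\lambda|<t .$$

In case (i) we require in addition that $x^*=\ell v-\mu x$ with $\mu=\mu(t)\ge0$. In case (ii) we require that $\|x\|\,\|x^*-\ell v\|/g(x)<\sigma+t$.

Set $\alpha=f(x(t))$, $\beta=g(x(t))$ and $r=\|x(t)\|$. All three tend to zero as $t\downarrow0$, and $\beta,r>0$. After decreasing $t_0$, we may assume by the monotonicity theorem and the chain rule that $x,\alpha,\beta,r$ are $C^1$ and

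$$\dot\beta>0,\qquad\dot r>0,\qquad\dot\alpha=\langle x^*,\dot x\rangle,\qquad\dot\beta=\langle v,\dot x\rangle .$$

In case (i) we get

$$\dot\alpha=\ell\dot\beta-\mu r\dot r\le(\lambda+t)\dot\beta .$$

Integration from zero gives $\alpha(t)\le(\lambda+t)\beta(t)$, which contradicts (2.3) for $t<\varepsilon$.

In case (ii) we need two limits. First, the bounded definable function $\dot x/\|\dot x\|$ tends to a unit vector $e$. Hence $\|\dot x\|\le2\langle e,\dot x\rangle$ for small $t$, so that $L(t)=\int_0^t\|\dot x\|$ is finite and $x(t)=L(t)(e+o(1))$. It follows that $x/r\to e$ and

$$\frac{\dot r}{\|\dot x\|}=\Big\langle\frac xr,\frac{\dot x}{\|\dot x\|}\Big\rangle\to1 .$$

Second, the definable function $r\dot\beta/(\beta\dot r)$ has a limit in $[0,\infty]$. By l'Hôpital's rule this limit equals $\lim\log\beta/\log r$. It is at least $1$, because $\beta\le r<1$ for small $t$. Consequently

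$$\Big|\frac{\dot\alpha}{\dot\beta}-\lambda\Big|\le t+\frac{r\|x^*-\ell v\|}{\beta}\cdot\frac{\|\dot x\|}{\dot r}\cdot\frac{\beta\dot r}{r\dot\beta}\le\sigma+o(1).$$

Multiplying by $\dot\beta$ and integrating, we get $|\alpha/\beta-\lambda|\le\sigma+o(1)$. This contradicts (2.3). □

*Proof of Theorem 2.1* Replace $f$ by $f^+$ on a small closed ball around zero and by $\infty$ outside it. This changes none of the objects in the theorem. Now (H) holds with $g=\rho$, and (a) says that $\tau=\operatorname{Er}f(0)\ge\bar\gamma$.

(1) If (c) fails, there are $x_k\to_f0$ with $f(x_k)>0$, and $x_k^*\in\partial f(x_k)$ with $\|x_k^*\|\le|x_k^*|_{x_k}<\gamma<\bar\gamma$. Any cluster point of $(x_k^*)$ violates (d). So (d)⇒(c).

If $x^*=\lambda v-\mu x$ is the subgradient in (1.3), then

$$|x^*|_x\le\lambda+\mu\|x\|^2/\rho(x).$$

This gives (c)⇒(b). The implication (e)⇒(b) is immediate.

If $\tau<\infty$, Proposition 2.2 yields tangencies with $\lambda_k\to\tau$ and $\mu_k\|x_k\|^2/\rho(x_k)\to0$. Also $f(x_k)\to0$, since $f(x_k)/\rho(x_k)$ is bounded. Thus $\tau\in\Lambda f(0)$, which proves (b)⇒(a).

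(2) We apply Proposition 2.3 with $D=\partial f$. If (e) fails, there are tangencies with $x_k\to_f0$ and $\lambda_k\to\lambda<\bar\gamma$. Part (i) gives $\tau\le\lambda$, so (a) fails.

If (c) fails, take $x_k,x_k^*$ as in (1), and let $\lambda_k,v_k$ realize the minimum in (1.2). Along a subsequence, the two summands in (1.2) converge to numbers $\lambda$ and $\sigma$ with $\lambda+\sigma<\bar\gamma$. Part (ii) gives $\tau\le\lambda+\sigma$, so again (a) fails. As $\bar\gamma>0$ is arbitrary, (2.1) follows.

(3) The set $\Lambda f(0)$ is definable. If it is infinite, it contains an open interval $I$. For $s\in I$, a sequence of tangencies that defines $s$ satisfies Proposition 2.3(ii) with $\sigma=0$. Hence $f(x_k)/\rho(x_k)\to s$.

We can therefore choose tangencies $(x,\ell,\mu)$, and the vectors $v$ in (1.3), as definable functions of $(s,t)\in I\times(0,1)$ so that

$$r<t,\qquad|\ell-s|<t,\qquad|\theta-s|<t,\qquad\mu r^2/\beta<t . \tag{2.4}$$

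Here $r=\|x\|$, $\beta=\rho(x)$ and $\theta=f(x)/\beta$.

Take a cell decomposition of $I\times(0,1)$ such that on each open cell $x,r,\beta,\theta$ are $C^1$ and the partial derivatives $r_s,\beta_s$ have constant signs. One of the open cells has the form $\{s\in I',\ 0<t<h(s)\}$, with $h$ continuous and positive. It contains a rectangle $[s_1,s_2]\times(0,t_0)$ with $s_1<s_2$.

Fix $t<t_0$. By the chain rule for $f$ and for $\rho$, we have $(\theta\beta)_s=\ell\beta_s-\mu rr_s$ for all but finitely many $s$. This can be rewritten as

$$\theta_s=(\ell-\theta)\frac{\beta_s}{\beta}-\frac{\mu r^2}{\beta}\cdot\frac{r_s}{r}.$$

We integrate over $[s_1,s_2]$, using (2.4) and the constancy of the signs:

$$s_2-s_1-2t\le2t\Big|\log\frac{\beta(s_2,t)}{\beta(s_1,t)}\Big|+t\Big|\log\frac{r(s_2,t)}{r(s_1,t)}\Big| .$$

By polynomial boundedness there is an $N$ such that $t^N\le\beta(s_i,t)\le r(s_i,t)<1$ for $i=1,2$ and small $t$. The right-hand side is then at most $3Nt|\log t|$. Letting $t\downarrow0$, we get $s_2\le s_1$, a contradiction. □

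The sequence in Proposition 2.2 also satisfies $f(x_k)/\rho(x_k)\to\tau$. So (b) remains sufficient for all lower semicontinuous functions if only sequences with $f(x_k)/\rho(x_k)\to\lambda$ are admitted. In this way the restrictions on test points used in [4, 13] can be added to our criterion. Part (2) shows that for definable functions they are not needed.

Calculus rules often provide only an upper estimate of $\partial f$. For the new criterion this entails no loss, as long as the estimate obeys the chain rule.

**Proposition 2.4** *Let $f$ be as in Theorem 2.1, and let $D(x)\supset\partial f(x)$ for all $x$ near $\bar x$ with $0<f(x)<\infty$. Use $D$ instead of $\partial f$ in (1.3), (c), (2.1) and the definition of $\partial^>f(\bar x)$. Then part (1) of the theorem remains true. If $D$ obeys the chain rule for $f$, then so does part (2), and so does part (3) when the structure is polynomially bounded.*

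*Proof* The tangencies given by Proposition 2.2 are also tangencies for $D$. The rest of the proof of (1) uses no property of $\partial f$. The proofs of (2) and (3) use only (1), definability and the chain rule. □

The following example shows that (b), (c) and (e) can hold when the condition of [11] and its refinements fail.

**Example 2.5** Write $x=(\xi,\eta)$, let $\bar x=0$, and set

$$f(x)=\min\{|\eta|,h(x)\},\qquad h(x)=\sqrt{(\eta-2\xi^2)^2+\xi^4}.$$

Then $S=\{\eta=0\}$, $\rho=|\eta|$ and $V(x)=\{(0,\operatorname{sign}\eta)\}$. On the parabola $\eta=2\xi^2$, $\xi\ne0$, we have $f=\xi^2$ and $\nabla f=(2\xi,0)$. So $0\in\partial^>f(0)$, and $f(x)/\|x\|\to0$ along the parabola. Hence (d) fails for every $\bar\gamma>0$, and so does the refined test of [13, Corollary 2.4(f)].

Outside $S$, each subgradient of $f$ is the gradient of one of the two functions that is active. The subgradient $(0,\operatorname{sign}\eta)$ gives tangencies with $\lambda=1+\mu|\eta|$. The only other possibility is $\nabla h(x)$, with $\xi\ne0$ and $s=\eta/\xi^2\ge5/4$. With $q=\sqrt{(s-2)^2+1}$, relation (1.3) then reads

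$$\mu=\frac{4s-10}{q},\qquad\lambda=\frac{s-2}{q}+\mu\eta .$$

The requirement $\mu\ge0$ forces $s\ge5/2$, and hence $\lambda\ge1/\sqrt5$. Thus (e) holds with $\bar\gamma=1/\sqrt5$.

Furthermore, $\mu\|x\|^2/\rho=\mu/s+\mu\eta$ tends to zero exactly when $s$ has no cluster points other than $5/2$ and $\infty$. We conclude that

$$\Lambda f(0)=\{1/\sqrt5,\ 1\},\qquad\operatorname{Er}f(0)=1/\sqrt5 .$$

We next show that the ingredients of Theorem 2.1 are needed.

**Proposition 2.6**

(i) *Raise the weight $\|x-\bar x\|/\rho(x)$ in (1.2) to a power $\kappa\ge0$. Among continuous semi-algebraic functions, the resulting condition (c), taken with some $\bar\gamma>0$, is not necessary for a local error bound if $\kappa<1$, and not sufficient if $\kappa>1$.*

(ii) *Conditions (b) and (e) cease to be sufficient if we require $\mu=0$, or if we omit the convex hull in $V(x)$.*

(iii) *There are two continuous semi-algebraic functions, only one of which has a local error bound at zero, that coincide near every point where either of them is positive and has a subgradient of norm less than $1$.*

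(iv) *There are two lower semicontinuous functions with the same set $S$ and the same limiting subdifferential everywhere, only one of which has a local error bound at zero.*

(v) *Part (3) of Theorem 2.1 fails in every structure that is not polynomially bounded.*

Observe that $\kappa=0$ in (i) gives back condition (d).

*Proof* In all the examples $\bar x=0$.

(i) Let $\kappa<1$. On the parabola in Example 2.5, the modified length of $\nabla f$ is at most $2|\xi|\,(\|x\|/2\xi^2)^\kappa$, which tends to zero.

Let $\kappa>1$. Choose a rational $q\in(1,\kappa]$ and set $f(x)=|\eta|^q\|x\|^{1-q}$, $f(0)=0$. Then $f/\rho=(|\eta|/\|x\|)^{q-1}$, so $\operatorname{Er}f(0)=0$. As $V(x)$ is vertical, the modified length of $\nabla f(x)$ is at least

$$(\|x\|/|\eta|)^q\,|f_\xi(x)|=(q-1)|\xi|/\|x\| .$$

By Euler's identity it is also at least $\|\nabla f(x)\|\ge f(x)/\|x\|=(|\eta|/\|x\|)^q$. One of $|\xi|,|\eta|$ is at least $\|x\|/\sqrt2$, so the modified length is bounded away from zero.

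(ii) Neither $(1+\xi)\eta^2$ nor $|\xi\eta|$ has an error bound at zero. For the first function $f_\xi=\eta^2\ne0$ outside $S$, so there are no tangencies with $\mu=0$ near zero. For the second, both components of $\nabla f$ are positive in the open first quadrant. On the other hand, $\lambda v-\mu x$ has a nonpositive component there if $v$ is a coordinate vector. The other quadrants are symmetric.

(iii) Take

$$f_1=\min\{|\eta|,\ \xi^4+|\eta-\xi^2|\},\qquad f_2=\min\{f_1,\ |\eta-\xi^2-3\xi^4|\}.$$

On the parabola $\eta=\xi^2$ we have $f_1/|\eta|\to0$, so $f_1$ has no error bound. For $f_2$ we have

$$d(x,[f_2\le0])\le\min\{|\eta|,|\eta-\xi^2-3\xi^4|\}\le3f_2(x).$$

The two functions coincide near each point of the parabola other than zero. At all other points where they are positive, their subgradients have second component $\pm1$.

(iv) We adapt an example from [11]. For $j=1,2$ let $f_j=0$ on $(-\infty,0]$, $f_j=i^{-j}$ on $(\frac1{i+1},\frac1i]$ for $i\ge2$, and $f_j=1$ on $(\frac12,\infty)$. Both subdifferentials equal $[0,\infty)$ at zero and at the jumps, and $\{0\}$ elsewhere. However, $\operatorname{Er}f_1(0)=1$ and $\operatorname{Er}f_2(0)=0$.

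(v) By Miller's theorem [17], such a structure defines the exponential function. For $r=\|x\|\le1/2$ and $\rho=|\eta|$ put

$$f=\rho\,(1+\log r/\log\rho),$$

with $f=0$ if $\eta=0$. Differentiation shows that each $x\notin S$ near zero yields a tangency with

$$\frac{\mu r^2}{\rho}=\frac1{|\log\rho|},\qquad\lambda=1+\frac{\log r}{\log\rho}-\frac{\log r}{\log^2\rho}.$$

The cluster values of $\log r/\log\rho$ at zero fill $[0,1]$. Hence $\Lambda f(0)=[1,2]$. □

We turn to multifunctions. Let $F[\mathbb R^n\rightrightarrows\mathbb R^m]$ have a closed graph containing $(\bar x,\bar y)$. Its *subregularity modulus* at this point is the infimum of all $K>0$ such that

$$d(x,F^{-1}(\bar y))\le K\,d(\bar y,F(x))\quad\text{for }x\text{ near }\bar x .$$

The mapping $F$ is subregular at $(\bar x,\bar y)$, or equivalently $F^{-1}$ is calm at $(\bar y,\bar x)$, if the modulus is finite. The function $f(x)=d(\bar y,F(x))$ is lower semicontinuous, $S=F^{-1}(\bar y)$, and the modulus equals $1/\operatorname{Er}f(\bar x)$. For $0<f(x)<\infty$ set

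$$D_F(x)=\bigcup_{y\in\operatorname{Proj}_{F(x)}(\bar y)}D^*F(x|y)\Big(\frac{y-\bar y}{\|y-\bar y\|}\Big).$$

Let $\Lambda F(\bar x|\bar y)$ be the set of outer multipliers obtained by using $D_F$ in (1.3).

The outer coderivative condition of [11, Proposition 2.2] with constant $\gamma$ implies that $\|x^*\|\ge\gamma$ for all limits $x^*$ of $x_k^*\in D_F(x_k)$ with $x_k\to_f\bar x$. By Proposition 2.4 it therefore implies the hypothesis of part (1) below.

**Theorem 2.7** *Let $F$ have a closed graph containing $(\bar x,\bar y)$.*

(1) *If $\min\Lambda F(\bar x|\bar y)\ge\gamma>0$, then $F$ is subregular at $(\bar x,\bar y)$ with modulus at most $\gamma^{-1}$.*

(2) *If the graph of $F$ is definable or convex, then the reciprocal of the modulus equals*

$$\min\Lambda F(\bar x|\bar y)=\liminf_{x\to_f\bar x,\ x\notin S}\ \inf_{x^*\in D_F(x)}|x^*|_x .$$

*In particular, $F$ is subregular at $(\bar x,\bar y)$ if and only if $0\notin\Lambda F(\bar x|\bar y)$.*

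(3) *If the graph is definable in a polynomially bounded structure, then $\Lambda F(\bar x|\bar y)$ is finite.*

*Proof* Write $y^*=(y-\bar y)/\|y-\bar y\|$. Let $0<f(x)<\infty$, $x^*\in\partial_Ff(x)$ and $y\in\operatorname{Proj}_{F(x)}(\bar y)$. For $(u,w)$ in the graph we have $\|w-\bar y\|\ge f(u)$, with equality at $(x,y)$. Hence $(x^*,-y^*)$ is a Fréchet normal to the graph at $(x,y)$.

If $x_k\to_f x$, the corresponding projections $y_k$ are bounded, and their cluster points lie in $\operatorname{Proj}_{F(x)}(\bar y)$. Passing to the limit, we get $\partial f(x)\subset D_F(x)$. Now (1) follows from Proposition 2.4.

Let the graph be definable. Given a definable curve $(x(t),x^*(t))$ in the graph of $D_F$, choose the corresponding $y(t)$ definably. The chain rule for the indicator of the graph of $F$ gives, for all but finitely many $t$,

$$\langle x^*,\dot x\rangle=\langle y^*,\dot y\rangle=\frac d{dt}\|y(t)-\bar y\|=\frac d{dt}f(x(t)).$$

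So $D_F$ obeys the chain rule for $f$. Proposition 2.4 yields (3) and the definable case of (2).

Let the graph be convex, and take $x^*\in D_F(x)$ and $p\in\operatorname{Proj}_S(x)$. Since $(p,\bar y)$ lies in the graph,

$$\langle x^*,x-p\rangle\ge\langle y^*,y-\bar y\rangle=f(x).$$

Hence $|x^*|_x\ge\|x^*\|\ge f(x)/\rho(x)$. This gives (a)⇒(c) for $D_F$, and Proposition 2.4 completes the proof. □

Part (2) extends [11, Theorem 2.8] from convex graphs to all closed definable graphs. For constraint systems it takes the following form.

**Proposition 2.8** *Let $\varphi[\mathbb R^n\to\mathbb R^m]$ be $C^1$, let $Q\subset\mathbb R^m$ be closed, and let both be definable. Put $M(y)=\{x:\varphi(x)+y\in Q\}$ and take $\bar x\in S=M(0)$. Then $M$ fails to be calm at $(0,\bar x)$ if and only if there are $x_k\to\bar x$ with $x_k\notin S$, points $z_k\in\operatorname{Proj}_Q(\varphi(x_k))$, vectors $v_k\in V(x_k)$ and numbers $\lambda_k,\mu_k\ge0$ such that $\lambda_k\to0$ and*

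$$J\varphi(x_k)^T\frac{\varphi(x_k)-z_k}{\|\varphi(x_k)-z_k\|}+\mu_k(x_k-\bar x)=\lambda_kv_k .$$

*Proof* Let $F(x)=M^{-1}(x)=Q-\varphi(x)$. The normals to its graph at $(x,z-\varphi(x))$ are the pairs $(J\varphi(x)^Tw,w)$ with $w\in N(Q,z)$. If $z$ is a projection of $\varphi(x)$ onto $Q$, then $\varphi(x)-z\in N(Q,z)$. Therefore

$$D_F(x)=\Big\{J\varphi(x)^T\frac{\varphi(x)-z}{\|\varphi(x)-z\|}:\ z\in\operatorname{Proj}_Q(\varphi(x))\Big\}. \tag{2.5}$$

It remains to apply the equivalence (a)⇔(e) for $D_F$. □

Example 2.5 is of this type, with $\varphi(\xi,\eta)=(\eta,\eta-2\xi^2,\xi^2)$ and $Q=\{z_1=0\}\cup\{z_2=z_3=0\}$. So the improvement is strict already for quadratic mappings and unions of two subspaces.

## 3 Nonlinear Error Bounds and Metric Qualification Conditions

Propositions 2.2 and 2.3(i) do not require $g$ to be the distance to $[f\le0]$. Together they give a nonsmooth l'Hôpital rule in several variables.

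**Theorem 3.1** *Assume (H) and let $g$ be definable. Let $D$ obey the chain rule for $f$ and contain $\partial f$ on $[g>0]$. Then*

$$\liminf_{x\to\bar x,\ g(x)>0}\frac{f(x)}{g(x)}=\liminf\lambda .$$

*The lower limit on the right is taken as $x\to\bar x$ and $f(x)\to0$, over all $(x,\lambda,\mu)$ such that $g(x)>0$, $\lambda,\mu\ge0$ and*

$$D(x)\cap\big(\lambda\,\partial_Cg(x)-\mu(x-\bar x)\big)\ne\emptyset .$$

*Proof* If the left-hand side is finite, Proposition 2.2 shows that the right-hand side does not exceed it. If the right-hand side is finite, Proposition 2.3(i) gives the opposite inequality. □

In particular, a guess for the solution set is enough to apply the criterion. Let $f$ be as in Theorem 2.1(2), and let $Z\subset S$ be a closed definable set containing $\bar x$. Apply Theorem 3.1 to $f^+$ and $g=d(\cdot,Z)$. The lower limit of $\lambda$ is positive exactly when $S=Z$ near $\bar x$ and the error bound holds.

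### 3.1 Nonlinear Error Bounds

The tangencies (1.3) also determine the nonlinear error bounds with definable gauges.

**Proposition 3.2** *Let $f$ be definable and lower semicontinuous near $\bar x$, with $f(\bar x)=0$. Let $\psi$ be definable and continuous on $[0,\infty)$, with $\psi(0)=0$, and let it be $C^1$ on $(0,\infty)$ with $\psi'>0$. Then*

$$\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{\psi(\rho(x))}=\liminf\frac{\lambda}{\psi'(\rho(x))},$$

*where the second lower limit is taken over tangencies $(x,\lambda,\mu)$ with $x\to_f\bar x$.*

*Proof* Apply Theorem 3.1 to $f^+$ and $g=\psi\circ\rho$, noting that $\partial_Cg(x)=\psi'(\rho(x))V(x)$ for $x\notin S$. □

Take $\psi(t)=t^q$ with a rational $q>0$. We see that $f^+\ge c\rho^q$ near $\bar x$ for some $c>0$ if and only if, for some $c'>0$, the inequality $\lambda\ge c'\rho(x)^{q-1}$ holds for all tangencies with $\|x-\bar x\|$ and $f(x)$ small. This describes the Łojasiewicz distance exponent through tangencies at non-isolated zeros. It is the first of the two exponents discussed in [18, Remark 4.3]; we make no claim about the second, the gradient exponent.

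### 3.2 Metric Qualification Conditions

The metric qualification conditions of [11] for intersections of sets, sums of functions and compositions (formulas (3.2), (3.11) and (3.17) there) all have the following form: for some $\gamma>0$,

$$d(Az,C)\le\gamma\sum_{i=1}^jd(A_iz,C_i)\quad\text{for }z\text{ near }\bar z . \tag{3.1}$$

Here $A$ and $A_i$ are linear, $A$ is onto, and $A_i\bar z\in C_i$ for all $i$. Moreover, $Az\in C$ whenever $A_iz\in C_i$ for all $i$. For sums of functions, (3.1) is strictly weaker than the associated subregularity condition [11, Section 3.2], so it calls for Theorem 3.1 rather than Theorem 2.7.

**Proposition 3.3** *In this setting let $C,C_1,\dots,C_j$ be closed and definable. Then (3.1) fails for every $\gamma$ if and only if there are $z_k\to\bar z$ with $Az_k\notin C$, points $c_{ik}\in\operatorname{Proj}_{C_i}(A_iz_k)$, vectors $w_k\in\partial_Cd(\cdot,C)(Az_k)$ and numbers $\lambda_k,\mu_k\ge0$ such that $\lambda_k\to0$ and*

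$$\frac{\sum_iA_i^T(A_iz_k-c_{ik})}{\big(\sum_i\|A_iz_k-c_{ik}\|^2\big)^{1/2}}+\mu_k(z_k-\bar z)=\lambda_kA^Tw_k .$$

*Proof* Put

$$g(z)=d(Az,C),\qquad F(z)=C_1\times\dots\times C_j-(A_1z,\dots,A_jz),$$

and $f(z)=d(0,F(z))=\big(\sum_id(A_iz,C_i)^2\big)^{1/2}$. Then (3.1) holds for some $\gamma$ exactly when $\tau>0$.

We have $f>0$ wherever $g>0$. By the proof of Theorem 2.7, $D_F$ contains $\partial f$ at these points and obeys the chain rule for $f$. It is given by (2.5). Since $A$ is onto, $\partial_Cg(z)=A^T\partial_Cd(\cdot,C)(Az)$ [3, Theorem 2.3.10]. The assertion now follows from Theorem 3.1. □
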